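# Conformal Risk Control under Non-Monotone Losses: A Short Proof of the Finite-Sample Guarantee

Claude

*Autonomous unpublished manuscript*

*Abstract:* Aldirawi, Li and Guo (2026) proved that conformal risk control (CRC) on a grid of $m$ parameters, calibrated with $n$ observations, exceeds its target risk by at most an explicit term of order $\sqrt{\log(m)/n}$, even for non-monotone losses. Their proof bounds the largest deviation between empirical and population risk over the grid.

We prove the full theorem, with a slightly smaller excess term, without estimating any such maximum. A product with mean one bounds the probability of selecting each grid point, and Jensen's inequality finishes the argument. No concentration inequality is quoted, and there is no union bound, tail integration or parameter to optimize.

## 1. Introduction

A deployed predictor usually has a threshold that must be set from held-out data. Conformal risk control (Angelopoulos et al., 2024) sets it so that the expected loss on a new observation is at most a prescribed level $\alpha$. We recall the setting for a finite grid $\Lambda=\{\lambda_1<\cdots<\lambda_m\}$.

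Let $L_i(\lambda)\in[0,B]$ be the loss of parameter $\lambda$ on observation $i$. Observations $1,\dots,n$ are used for calibration, and observation $n+1$ is the test point. Write

$$
R(\lambda)=\mathbb E[L_1(\lambda)],\qquad \hat R_n(\lambda)=\frac1n\sum_{i=1}^nL_i(\lambda).
$$

Call $\lambda$ *feasible at level* $\alpha$ if

$$
\frac{n}{n+1}\hat R_n(\lambda)+\frac{B}{n+1}\le\alpha. \tag{1.1}
$$

The *CRC selector at level* $\alpha$, denoted $\hat\lambda$, is the smallest feasible grid point, or $\lambda_m$ if there is none.

The original guarantee for this rule needs losses that are non-increasing in $\lambda$. The main theorem of Aldirawi, Li and Guo (2026) removes that requirement for i.i.d. data. It states that $R(\lambda_m)\le\alpha$ implies $\mathbb E[L_{n+1}(\hat\lambda)]\le\alpha+D(m,n)$, where

$$
D(m,n)=B\sqrt{\frac{\log(2m)}{2n}}+\frac{B}{2\sqrt{2n\log(2m)}}. \tag{1.2}
$$

Their proof passes through the random variable $\max_\lambda|\hat R_n(\lambda)-R(\lambda)|$. This detour can be avoided. On the event $\{\hat\lambda=\lambda\}$, the excess risk is the fixed number $R(\lambda)-\alpha$, so it is enough to bound one probability for each grid point.

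**Contributions.**

1. We give a self-contained two-step proof of the theorem, under the original hypotheses and including the adjusted selector.
2. We show that the theorem implies Hoeffding's inequality for i.i.d. variables, with its sharp constant. Our first step, the only probabilistic estimate in the proof, therefore reflects a difficulty present in the theorem itself.

**Organization of the paper.** Section 2 describes the earlier work on which we draw, and Section 3 states the results. Section 4 compares the available arguments, and Section 5 concludes. The proof of the theorem is in Appendix A.1 and can be read directly after the statement. It does not depend on Appendix A.2, which proves the second contribution.

## 2. Related Work

Angelopoulos et al. (2024) introduced CRC and showed that it can fail without monotonicity. Angelopoulos (2026, Proposition 2) obtained a finite-grid bound in expectation, involving the Lambert $W$ function, from a union bound with an optimized slack parameter. The bound (1.2) under a population condition on $\lambda_m$ is due to Aldirawi, Li and Guo (2026). Tail bounds at individual grid points also underlie the high-probability guarantees of learn-then-test (Angelopoulos et al., 2025).

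The cost of choosing among $m$ statistics is classically bounded by the sub-Gaussian maximal inequality (Boucheron, Lugosi and Massart, 2013, Section 2.5). Russo and Zou (2020) refined this inequality using mutual information. They also observed, for a Gaussian threshold rule, that the negative log-probability of a selection scales with the squared gap between the threshold and the mean. That observation is the closest precursor of our argument that we know.

The individual tools we use are classical. Our first step is the change of measure behind the bounds of Chernoff (1952) and Hoeffding (1963, Theorem 1). We write it with the affine factors familiar from testing by betting (Waudby-Smith and Ramdas, 2024), and end it with the usual proof of the two-point Pinsker inequality. Our second step uses Jensen's inequality as in the standard Orlicz-norm maximal inequality (see Jiao, Han and Weissman, 2017, Lemma 2).

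Our contribution is to apply these tools to the law of $\hat\lambda$, which makes the other steps of the known proofs unnecessary.

## 3. Main Results

Section 3.1 states the guarantee and explains the idea of its proof. Section 3.2 shows what the guarantee implies about concentration.

### 3.1 Finite-Sample Guarantee for Non-Monotone Losses

The following is Theorem 1 of Aldirawi, Li and Guo (2026), with a sharper intermediate bound added.

**Theorem 1 (Excess risk of CRC on a finite grid).** *Suppose that the vectors $(L_i(\lambda))_{\lambda\in\Lambda}$, $i=1,\dots,n+1$, are i.i.d., with entries in $[0,B]$ almost surely. If $0\le\alpha\le B$ and $R(\lambda_m)\le\alpha$, then the CRC selector at level $\alpha$ satisfies*

$$
\mathbb E[L_{n+1}(\hat\lambda)]\le\alpha+B\sqrt{\frac{\log m}{2(n+1)}}\le\alpha+D(m,n). \tag{3.1}
$$

*If, in addition, $\alpha'=\alpha-D(m,n)>0$ and $R(\lambda_m)\le\alpha'$, then the CRC selector $\hat\lambda^{\mathrm{adj}}$ at level $\alpha'$ satisfies*

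$$
\mathbb E[L_{n+1}(\hat\lambda^{\mathrm{adj}})]\le\alpha.
$$

The proof (Appendix A.1) has two steps. Take $B=1$ and let $\delta(\lambda)=\max\{R(\lambda)-\alpha,0\}$. The first step shows that

$$
\mathbb P(\hat\lambda=\lambda)\,e^{2(n+1)\delta(\lambda)^2}\le1\qquad\text{for every }\lambda\in\Lambda. \tag{3.2}
$$

The left-hand sides sum to $\mathbb E[e^{2(n+1)\delta(\hat\lambda)^2}]$, which is therefore at most $m$. The second step applies Jensen's inequality to this expectation.

**Remark 1.** Losses at different grid points may be arbitrarily dependent. The ordering of the grid plays no role: the proof covers every rule, based on the calibration data, that returns either a feasible point or a point with $R(\lambda)\le\alpha$.

**Implications and Interpretation.** A tail bound $\mathbb P(Z>t)\le e^{-2nt^2}$ on a nonnegative variable gives no finite bound on $\mathbb E[e^{2nZ^2}]$. Arguments based on random deviations get around this by integrating the tail, or by optimizing over a family of exponential moments. The variable $\delta(\hat\lambda)$ takes at most $m$ values, so its exponential moment is a finite sum that (3.2) bounds term by term.

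### 3.2 Sharpness of the Concentration Estimate

Inequality (3.2) has the strength of Hoeffding's inequality. One might hope to obtain Theorem 1 from a cruder estimate. The next result shows that the original bound (1.2) already encodes the sharp one.

**Proposition 1 (From risk control to concentration).** *Let $c>0$ be such that $\mathbb E[L_{n+1}(\hat\lambda)]\le\alpha+cD(m,n)$ in every instance of Theorem 1. Then, for i.i.d. $X_1,\dots,X_s\in[0,1]$ with mean $r$, and for $0\le t<r$,*

$$
\mathbb P(X_1+\cdots+X_s\le st)\le\exp\{-2s(r-t)^2/c^2\}. \tag{3.3}
$$

*Consequently, $c\ge1$.*

For $c=1$, (3.3) is Hoeffding's inequality. Quoting that inequality would reduce our proof to essentially one display. Since it carries the analytic content of the theorem, we prove (3.2) directly.

## 4. Comparison with Existing Proof Techniques

We compare Appendix A.1 with the original proof and with the shortest alternative that we know how to assemble from standard results. Throughout, $B=1$.

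### 4.1 Uniform Concentration

Aldirawi, Li and Guo bound the excess risk by $\max_\lambda|\hat R_n(\lambda)-R(\lambda)|$. They control the tail of this maximum by Hoeffding's two-sided inequality and a union bound. They then split the tail integral at a chosen point and estimate the remaining Gaussian integral, which produces the second term of (1.2).

### 4.2 Maximal Inequalities

A routine improvement starts from

$$
R(\hat\lambda)\le\alpha+\max\{0,Z_1,\dots,Z_{m-1}\},\qquad Z_j=R(\lambda_j)-\hat R_n(\lambda_j).
$$

Hoeffding's lemma, which needs a second-order estimate of a log moment generating function, gives $\mathbb E[e^{\theta Z_j}]\le e^{\theta^2/(8n)}$ for all $\theta>0$. One then applies Jensen's inequality, bounds a maximum of exponentials by their sum, and minimizes $\log(m)/\theta+\theta/(8n)$.

This gives the excess term $\sqrt{\log(m)/(2n)}$, so we claim no novelty for the numerical improvement in (3.1). The inequality of Russo and Zou (2020) gives the same term, using Hoeffding's lemma and the variational formula for relative entropy.

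| Ingredient | Uniform concentration | Maximal inequality | Appendix A.1 |
|---|---|---|---|
| Convexity bound for one loss, and $u(1-u)\le1/4$ | in the quoted inequality | in the quoted lemma | written out |
| Reduction to a maximum over the grid | yes | yes | no |
| Union bound, or maximum bounded by a sum | yes | yes | no |
| Exponential moment with a parameter to optimize | in the quoted inequality | yes | no |
| Passage to the expectation | tail integral and Gaussian estimate | Jensen | Jensen |

**Summary.** Our proof keeps only the elementary core of the maximal-inequality argument. The maximum disappears because the events $\{\hat\lambda=\lambda\}$ partition the sample space. The optimization disappears because each event compares two fixed means, $\alpha$ and $R(\lambda)$, so the appropriate weight is simply their Bernoulli likelihood ratio.

## 5. Conclusion

The finite-grid guarantee for CRC follows from one fact: a parameter whose risk exceeds the target by $\delta$ is selected with probability at most $e^{-2(n+1)\delta^2/B^2}$. Averaging over the selected parameter gives the theorem, with the best possible leading constant and without a uniform approximation of the risk curve.

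## Appendix A. Proofs

### A.1 Proof of Theorem 1

The case $B=0$ is trivial, so rescale to $B=1$. Put $N=n+1$, $p(\lambda)=\mathbb P(\hat\lambda=\lambda)$ and $\delta(\lambda)=\max\{R(\lambda)-\alpha,0\}$.

**Step 1: Every grid point satisfies $p(\lambda)e^{2N\delta(\lambda)^2}\le1$.**

We may assume that $p(\lambda)>0$ and $r:=R(\lambda)>\alpha$. Then $\lambda\ne\lambda_m$, so $\lambda$ is selected only when it is feasible. By (1.1), almost surely on $\{\hat\lambda=\lambda\}$,

$$
S:=\sum_{i=1}^{N}L_i(\lambda)\le\sum_{i=1}^{n}L_i(\lambda)+1\le N\alpha.
$$

This event has positive probability, so $\alpha>0$. Also $r<1$, since $r=1$ would force $S=N>N\alpha$ almost surely.

Set $a=\alpha/r$ and $b=(1-\alpha)/(1-r)$, so that $0<a<b$ and $ar+b(1-r)=1$. Then

$$
1=\mathbb E\prod_{i=1}^N\bigl\{aL_i(\lambda)+b\,(1-L_i(\lambda))\bigr\}
\ \ge\ \mathbb E\bigl[a^Sb^{N-S}\bigr]
\ \ge\ p(\lambda)\,\bigl(a^\alpha b^{1-\alpha}\bigr)^N.
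$$

The equality uses independence across $i$. The first inequality is the weighted AM–GM inequality $ax+b(1-x)\ge a^xb^{1-x}$ for $x\in[0,1]$. The second holds because $a^Sb^{N-S}$ is positive and decreasing in $S$, and $S\le N\alpha$ on $\{\hat\lambda=\lambda\}$.

The claim follows because $u(1-u)\le1/4$ gives

$$
\log\bigl(a^\alpha b^{1-\alpha}\bigr)
=\int_\alpha^r\Bigl(\frac{1-\alpha}{1-u}-\frac{\alpha}{u}\Bigr)du
=\int_\alpha^r\frac{u-\alpha}{u(1-u)}\,du
\ \ge\ 2(r-\alpha)^2.
$$

**Step 2: Averaging over the selected point.**

By Jensen's inequality for the convex function $x\mapsto e^{2Nx^2}$, and by Step 1,

$$
e^{2N(\mathbb E[\delta(\hat\lambda)])^2}\le\sum_{\lambda\in\Lambda}p(\lambda)\,e^{2N\delta(\lambda)^2}\le m.
$$

The test loss vector is independent of $\hat\lambda$, so

$$
\mathbb E[L_{n+1}(\hat\lambda)]=\mathbb E[R(\hat\lambda)]\le\alpha+\mathbb E[\delta(\hat\lambda)]\le\alpha+\sqrt{\frac{\log m}{2N}}.
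$$

The square root is at most the first term of $D(m,n)$, which proves (3.1). Applying (3.1) at level $\alpha'$ gives $\mathbb E[L_{n+1}(\hat\lambda^{\mathrm{adj}})]\le\alpha'+D(m,n)=\alpha$. $\qquad\blacksquare$

### A.2 Proof of Proposition 1

We recover a tail bound from many independent copies, as in Steinke and Ullman (2017), and use the standard tensor-power trick to preserve the constant.

**Step 1: A grid of independent copies.**

Let $q$ be the probability in (3.3). We may assume that $q>0$. For an integer $k\ge1$, take

$$
B=1,\qquad n=ks,\qquad m=1+\lceil kq^{-k}\rceil,\qquad \alpha=\frac{nt+1}{n+1}.
$$

Let $L_i(\lambda_m)=0$, and let all the other losses be independent copies of $X_1$. The hypotheses of Theorem 1 hold.

For $j<m$, the point $\lambda_j$ is feasible exactly when $\sum_{i\le n}L_i(\lambda_j)\le nt$. Splitting this sum into $k$ blocks of length $s$ shows that the event has probability at least $q^k$. Hence none of these $m-1$ points is feasible with probability at most $(1-q^k)^{m-1}\le e^{-k}$. Each of them has risk $r$, so

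$$
r(1-e^{-k})\le\mathbb E[L_{n+1}(\hat\lambda)]\le\alpha+cD(m,n).
$$

**Step 2: Passing to the limit.**

As $k\to\infty$, we have $\alpha\to t$ and $\log(2m)/n\to\log(1/q)/s$, while the second term of $D(m,n)$ tends to zero. Therefore

$$
r-t\le c\sqrt{\frac{\log(1/q)}{2s}},
$$

which is (3.3).

Finally, fix $z>0$ and apply (3.3) to Bernoulli$(1/2)$ variables with $t=1/2-z/(2\sqrt s)$. Letting $s\to\infty$, the central limit theorem gives $\Phi(-z)\le e^{-z^2/(2c^2)}$, where $\Phi$ is the standard normal distribution function. Since $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, it follows that $c\ge1$. $\qquad\blacksquare$
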